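\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{rema}{Remark}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rt}{{v_\lambda}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Posterior Distribution on Rooted Trees beyond Product-Form Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakahara, Saito, Kamatsuka, and Matsushima showed that the posterior distribution on the subtrees of a base tree is obtained by one recursion when the likelihood is a product over the nodes. We remove the product assumption. It is replaced by a number $R\ge1$ that bounds how much the rest of a tree can raise the probability of one subtree; $R=1$ is exactly the product case. For a base tree with $N$ nodes and at most $k$ children per node, we draw exact posterior samples and estimate the marginal likelihood at a cost of $R^k$ times a polynomial in $N$ and in a logarithmic range of the likelihood. The exponent $k$ is optimal. When dependence is measured by a cross-ratio $\Lambda$ of the likelihood alone, the cost on binary trees is $\Lambda^2$ times a polynomial in $N$ and $\log\Lambda$, and this exponent is also optimal. For approximate inference, the bound $R$ need only hold with high posterior probability. Consequently, inference takes polynomially many likelihood evaluations whenever the R\'enyi information of order two between each subtree, with its data, and the remainder is $O(\log N)$. An example is segmentation under long-memory Gaussian noise at any signal-to-noise ratio.
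\end{abstract}

\section{Introduction}
\subsection{Objective of this study}
A base tree with $N$ nodes can have exponentially many rooted subtrees. Nevertheless, Bayesian inference on them is sometimes easy. Theorem 7 of Nakahara et al.\ \cite{full} treats a branching prior on full subtrees and a likelihood
\begin{align}
p(x|\tau)=\prod_{v\text{ inner node of }\tau}g(x,v)\prod_{v\text{ leaf of }\tau}h(x,v). \label{old}
\end{align}
One pass over the base tree then gives the marginal likelihood $p(x)$ and the branching probabilities of the posterior, from which exact samples can be drawn.

That theorem says nothing once two disjoint subtrees interact in the likelihood, however weakly. Ignoring the interactions and correcting by importance weights does not help in general, because weak interactions at $N$ places accumulate to a factor exponential in $N$.

Our objective is to show that the cost of inference is governed by the dependence across \emph{one} edge of the base tree, and that this dependence does not accumulate with the size or the depth. Let each node have at most $k$ children, with $k$ fixed. We prove the following.
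\begin{enumerate}
\item Suppose that the dependence ratio (Definition \ref{d:ratio}) is at most $R$. A recursion that keeps $M$ samples per node gives an unbiased estimate of $p(x)$ with relative variance at most $(1+(R-1)/M)^{N}-1$ (Theorem \ref{t:main}). For \eqref{old}, we have $R=1$ and recover the recursion of \cite{full}.
\item Under the same condition, posterior samples can be drawn exactly (Theorem \ref{t:exact}).
\item For approximate inference, the ratio may be arbitrarily large on a set of small posterior probability (Theorem \ref{t:typical}). A bound on an information measure of the model is therefore sufficient (Theorem \ref{t:info}).
\item The exponent in the cost $R^k$ cannot be lowered by any algorithm that accesses the likelihoods through their values. Moreover, outside the product case, deterministic algorithms of this kind need exponentially many values (Theorem \ref{t:lower}).
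\end{enumerate}
The last statement explains why we estimate $p(x)$ by a randomized method, whereas \cite{full} computes it.

\subsection{Examples of applications and previous studies}
The form \eqref{old} arises for context trees \cite{CTW,BCT}, quadtree segmentation \cite{quad}, and decision trees \cite{meta}, because the leaves have independent parameters and explain their parts of the data separately. It is generally lost when the noise is correlated across segments. Later exact results retain a product assumption: \cite{rooted} extends \cite{full} to trees that need not be full, and \cite{PF} describes the family of \cite{full} by node weights. Our results cover the settings of all three papers. For models with soft splits, variational approximations have been used \cite{soft}.

The randomized recursion that we analyze is not new. It is divide-and-conquer sequential Monte Carlo (SMC), due to Lindsten et al.\ \cite{DC}, adapted to trees of random shape. Unbiasedness, $L^p$ inequalities, and limit theorems for it are proved in \cite{DC,KCJ}. For state-space models arranged on a binary tree, \cite{dSMC} gives an error bound of order $(4\Omega)^{\mathrm{depth}}/\sqrt M$, where $\Omega$ bounds the normalized weights of a single merge. This requires a superpolynomial $M$ when $\Omega$ grows like a power of $N$. We constrain the dependence across each edge instead, and $M=O(NR)$ suffices at any depth.

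For ordinary SMC, which runs along a path, bounds of the same shape as Theorem \ref{t:main} are known \cite{CDG,ALV,HR}, and so are guarantees under average-case assumptions \cite{Gol}. On trees, the closest analyses that we know concern counting the words of a grammar or the models of a circuit \cite{MdC,simple}. In particular, \cite{simple} bounds the relative variance of a particle estimator by an expression of the form $(1+1/M)^s-1$. Those analyses use the fact that parts of a derivation can be exchanged freely. Lemma \ref{l:key} plays the corresponding role for interacting subtrees. The sources of our other tools are given where they are used.

\subsection{Organization of this paper}
Section \ref{s:not} fixes the notation. Section \ref{s:def} defines the dependence ratio and the recursion and proves the basic bound. Section \ref{s:prop} states the remaining results, which are proved in Appendix \ref{a:proofs}. Sections \ref{s:disc}--\ref{s:conc} contain a discussion, open problems, and the conclusion.

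\section{Notations used for rooted trees}\label{s:not}
The base tree is a finite rooted tree with node set $\cV_\mathrm{p}$ and root $\rt$, and $N=|\cV_\mathrm{p}|$. The set $\mathrm{Ch}(v)$ of children of $v$ has at most $k$ elements. Each node $v$ has a nonempty family $\cZ_v$ of subsets of $\mathrm{Ch}(v)$, called \emph{patterns}, and a positive probability distribution $\theta_v$ on $\cZ_v$.

The set $\cT^v$ of subtrees rooted at $v$ and the prior $p_v$ on it are defined recursively. An element is $\sigma=(z,(\sigma^c)_{c\in z})$ with $z\in\cZ_v$ and $\sigma^c\in\cT^c$, and
\begin{align}
p_v(\sigma)=\theta_v(z)\prod_{c\in z}p_c(\sigma^c)=\prod_{w\in\cV_\sigma}\theta_w(z_w^\sigma). \label{prior}
\end{align}
Here $\cV_\sigma$ is the node set of $\sigma$ and $z_w^\sigma$ is its pattern at $w$. We write $\cT=\cT^\rt$ and $p(\tau)=p_\rt(\tau)$, and $T$ denotes the random tree. Nodes that occur in no tree of $\cT$ are discarded. The full trees of \cite{full} correspond to $\theta_v(\mathrm{Ch}(v))=\alpha_v$ and $\theta_v(\emptyset)=1-\alpha_v$ at inner nodes, with patterns of probability zero omitted. General patterns give the prior of \cite{rooted}.

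For $v\in\cV_\sigma$, let $\sigma^v\in\cT^v$ be the part of $\sigma$ rooted at $v$. The \emph{exterior} $\sigma^{-v}$ is what remains after the proper descendants of $v$ are deleted. Any exterior $\eta$ at $v$ and any $\sigma'\in\cT^v$ combine into a tree $\eta\circ\sigma'$.

The observation $x$ is fixed except in Section \ref{s:info}, and $p(x|\tau)>0$ for all $\tau\in\cT$.\footnote{A product-form likelihood with zeros reduces to this case. Delete the patterns that occur in no tree of positive posterior probability, and absorb the renormalization of $\theta_v$ into the factor of the likelihood at $v$.} We write $I\{\cdot\}$ for an indicator, $y_+=\max\{y,0\}$, and $d_\mathrm{TV}$ for the total variation distance. Algorithms use real arithmetic and uniform random numbers. We count evaluations of likelihoods; the other work exceeds the stated bounds by at most a factor polynomial in $N$.

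\section{Definition of dependence ratio and randomized recursion}\label{s:def}

\begin{defi}\label{d:ratio}
\emph{Local likelihoods} are functions $\ell_v:\cT^v\to(0,\infty)$, $v\in\cV_\mathrm{p}$, with $\ell_\rt(\tau)=p(x|\tau)$. Put
\begin{align}
f_v=p_v\ell_v,\qquad q_v=\sum_{\sigma\in\cT^v}f_v(\sigma),\qquad \pi_v=f_v/q_v .
\end{align}
Thus $q_\rt=p(x)$, and $\pi\coloneqq\pi_\rt$ is the posterior. For $\sigma\in\cT^u$ and $v\in\cV_\sigma\setminus\{u\}$, the \emph{dependence ratio} is
\begin{align}
\rho_{u,v}(\sigma)=\frac{\pi_u(\sigma^v\mid\sigma^{-v})}{\pi_v(\sigma^v)} .
\end{align}
\end{defi}

One may think of $\ell_v$ as the likelihood of the data located below $v$. Section \ref{s:cross} constructs local likelihoods from $p(x|\tau)$ alone.

\begin{condi}\label{c:R}
There is $R\ge1$ such that $\rho_{u,v}(\sigma)\le R$ for all $u$, $\sigma\in\cT^u$, and $v\in\cV_\sigma\setminus\{u\}$.
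\end{condi}

\begin{defi}\label{d:run}
Fix an integer $M\ge1$. For $\sigma=(z,(\sigma^c)_{c\in z})\in\cT^v$, let $G_v(\sigma)=\ell_v(\sigma)/\prod_{c\in z}\ell_c(\sigma^c)$. A \emph{run} visits the nodes, children before parents, and produces at each node $v$ a number $\hat q_v>0$ and a list $S_{v,1},\dots,S_{v,M}\in\cT^v$.

A \emph{candidate} at $v$ consists of a pattern $z\in\cZ_v$ and indices $(i_c)_{c\in z}\in\{1,\dots,M\}^z$. It represents the tree $\sigma=(z,(S_{c,i_c})_{c\in z})$ and has weight $\theta_v(z)G_v(\sigma)\prod_{c\in z}(\hat q_c/M)$. The number $\hat q_v$ is the total weight, that is,
\begin{align}
\hat q_v=\sum_{z\in\cZ_v}\theta_v(z)\,\hat g_v(z)\prod_{c\in z}\hat q_c, \label{rec}
\end{align}
where $\hat g_v(z)$ is the average of $G_v$ over the candidates with pattern $z$. The list consists of the trees of $M$ candidates drawn independently with probabilities proportional to the weights. The output is $W=\hat q_\rt$ and $Y=S_{\rt,1}$.
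\end{defi}

A run uses at most $N(M+1)^k$ evaluations of local likelihoods.

\begin{theo}\label{t:main}
Under Condition \ref{c:R}, let $r=1+(R-1)/M$. Then $\E[W]=p(x)$,
\begin{align}
\frac{\E[W^2]}{p(x)^2}\le\sum_{\tau\in\cT}\pi(\tau)\,r^{|\cV_\tau|-1},
\qquad\text{and}\qquad
\Pr\{Y=\tau\}\ge\frac{\pi(\tau)}{r^{|\cV_\tau|-1}}\quad(\tau\in\cT).
\end{align}
In particular, if $0<\varepsilon\le1$ and $M\ge N(R-1)/\varepsilon$, then $\mathrm{Var}(W/p(x))\le2\varepsilon$ and $d_\mathrm{TV}(Y,\pi)\le\varepsilon$.
\end{theo}

\begin{exam}
Let $p(x|\tau)=\prod_{v\in\cV_\tau}g_v(z_v^\tau)$ with positive $g_v$. We call this the \emph{product form}; for full trees it is \eqref{old}. Take $\ell_v(\sigma)=\prod_{w\in\cV_\sigma}g_w(z_w^\sigma)$. Then $R=1$ and $\hat g_v=g_v$, so \eqref{rec} is the deterministic recursion in Theorem 7 of \cite{full} and of \cite{rooted}. Already for $M=1$, Theorem \ref{t:main} gives $W=p(x)$ and $Y\sim\pi$.
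\end{exam}

We prepare two lemmas. The first records the moments of one step and needs no condition. For $\sigma=(z,(\sigma^c)_{c\in z})\in\cT^v$, define
\begin{align}
m_v(\sigma)=\frac{\hat q_v\,|\{i:S_{v,i}=\sigma\}|}{Mf_v(\sigma)},\qquad a_v(\sigma)=\prod_{c\in z}m_c(\sigma^c). \label{ma}
\end{align}
Let $\cF_v$ be the $\sigma$-field generated by the lists at the proper descendants of $v$.

\begin{lemm}\label{l:step}
For $\sigma,\sigma'\in\cT^v$, we have $\E[m_v(\sigma)]=\E[a_v(\sigma)]=1$ and
\begin{gather}
\hat q_v=\sum_{\sigma\in\cT^v} f_v(\sigma)a_v(\sigma),\qquad
\Pr\{S_{v,i}=\sigma\mid\cF_v\}=\frac{f_v(\sigma)a_v(\sigma)}{\hat q_v}, \label{draw}\\
\E[m_v(\sigma)m_v(\sigma')\mid\cF_v]=\Bigl(1-\frac1M\Bigr)a_v(\sigma)a_v(\sigma')+I\{\sigma=\sigma'\}\frac{a_v(\sigma)\hat q_v}{Mq_v\pi_v(\sigma)}, \label{second}\\
\E[a_v(\sigma)a_v(\sigma')]=\prod_{c\in z_v^\sigma\cap z_v^{\sigma'}}\E\bigl[m_c(\sigma^c)\,m_c((\sigma')^c)\bigr]. \label{indep}
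\end{gather}
\end{lemm}

\textit{Proof:} The candidates representing $\sigma$ have total weight
\[
\theta_v(z)G_v(\sigma)\prod_{c\in z}f_c(\sigma^c)m_c(\sigma^c)=f_v(\sigma)a_v(\sigma),
\]
which gives \eqref{draw}. Given $\cF_v$, the counts in \eqref{ma} are multinomial. Their first two moments give $\E[m_v(\sigma)\mid\cF_v]=a_v(\sigma)$ and \eqref{second}. The functions $m_c$ for distinct children $c$ of $v$ are independent. Hence all the means equal one by induction, and \eqref{indep} follows. \done

The second lemma is the reason that dependence does not accumulate. It is used again for Theorem \ref{t:typical}.

\begin{lemm}\label{l:key}
Let $\mu$ be a probability distribution on $\cT^u$ such that
\begin{align}
\mu(\sigma^v\mid\sigma^{-v})\le C\pi_v(\sigma^v)\quad\text{whenever }\mu(\sigma)>0\text{ and }v\in\cV_\sigma\setminus\{u\}. \label{dom}
\end{align}
Fix $\tau\in\cT^u$ and numbers $s\ge0$ and $t_v\ge0$ with $s+Ct_v\ge1$ for $v\in\cV_\tau$. For $v\in\cV_\tau$ and $\sigma\in\cT^v$, define recursively
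\begin{align}
K_v(\sigma)&=\prod_{c\in z_v^\sigma\cap z_v^\tau}J_c(\sigma^c), &
J_v(\sigma)&=sK_v(\sigma)+t_v\frac{I\{\sigma=\tau^v\}}{\pi_v(\tau^v)}, \label{KJ}\\
\kappa_v&=\prod_{c\in z_v^\tau}j_c, & j_v&=s\kappa_v+Ct_v .
\end{align}
Then $\sum_{\sigma\in\cT^u}\mu(\sigma)K_u(\sigma)\le\kappa_u$.
\end{lemm}

\textit{Proof:} By induction, $\kappa_v\ge1$ and $j_v\ge1$. Regard $K_u(\sigma)$ as the nested expression given by \eqref{KJ}. Visit the nodes $v\in\cV_\tau\setminus\{u\}$, children before parents, and at each visit replace the subexpression $J_v$ by the constant $j_v$. We show that no replacement decreases the mean under $\mu$.

When $v$ is visited, the subexpressions at its children have already been replaced by constants that are at least one. The current version $\tilde J_v$ of $J_v$ therefore satisfies
\[
\tilde J_v(\sigma^v)\le s\kappa_v+t_v\frac{I\{\sigma^v=\tau^v\}}{\pi_v(\tau^v)} .
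\]
By \eqref{dom}, its conditional mean given any exterior at $v$ of positive probability is at most $j_v$.

If $v\notin\cV_\sigma$, the replacement has no effect. If $v\in\cV_\sigma$, it adds $\beta\cdot(j_v-\tilde J_v(\sigma^v))$ to the whole expression. The coefficient $\beta$ is a power of $s$ times a product of current subexpressions at nodes that branch off the path from $u$ to $v$. Thus $\beta$ is nonnegative and depends only on $\sigma^{-v}$. Conditioning on $\sigma^{-v}$ shows that the added term has a nonnegative mean.

After the last replacement, the expression is $\prod_{c\in z_u^\sigma\cap z_u^\tau}j_c\le\kappa_u$. \done

\textit{Proof of Theorem \ref{t:main}:} Lemma \ref{l:step} gives $\E[\hat q_v]=q_v$, so $\E[W]=p(x)$. We prove by induction from the leaves that
\begin{align}
\E[a_u(\tau)\hat q_u]\le q_u\,r^{|\cV_\tau|-1}\qquad(u\in\cV_\mathrm{p},\ \tau\in\cT^u). \label{claim}
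\end{align}
Fix $u$ and $\tau$, and let $b_v=r^{|\cV_{\tau^v}|-1}$ for $v\in\cV_\tau$. For $v\in\cV_\tau\setminus\{u\}$, \eqref{second} and the induction hypothesis give
\[
\E[m_v(\tau^v)m_v(\sigma)]\le\Bigl(1-\frac1M\Bigr)\E[a_v(\tau^v)a_v(\sigma)]+\frac{b_v}{M}\,\frac{I\{\sigma=\tau^v\}}{\pi_v(\tau^v)} .
\]
Together with \eqref{indep}, this yields $\E[a_u(\tau)a_u(\sigma)]\le K_u(\sigma)$, where $s=1-1/M$ and $t_v=b_v/M$ in \eqref{KJ}.

Lemma \ref{l:key} applies with $\mu=\pi_u$ and $C=R$. If $\kappa_c=b_c$ for all $c\in z_v^\tau$, then $j_c=rb_c$ and $\kappa_v=\prod_{c\in z_v^\tau}rb_c=b_v$. Hence $\kappa_u=b_u$, and
\[
\E[a_u(\tau)\hat q_u]=q_u\sum_\sigma\pi_u(\sigma)\E[a_u(\tau)a_u(\sigma)]\le q_ub_u .
\]
This proves \eqref{claim}.

From now on, write $a=a_\rt$ and $f=f_\rt$. The bound on $\E[W^2]=\sum_\tau f(\tau)\E[a(\tau)W]$ follows from \eqref{claim}. By \eqref{draw} and the Cauchy--Schwarz inequality,
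\[
\Pr\{Y=\tau\}=f(\tau)\,\E\Bigl[\frac{a(\tau)}{W}\Bigr]\ge f(\tau)\frac{(\E[a(\tau)])^2}{\E[a(\tau)W]}\ge\frac{\pi(\tau)}{r^{|\cV_\tau|-1}} .
\]
For the last assertion, use $r^N\le e^\varepsilon\le1+2\varepsilon$ and $d_\mathrm{TV}(Y,\pi)\le1-r^{-N}\le\varepsilon$. \done

\section{Properties of posterior distribution under bounded dependence}\label{s:prop}
The proofs for this section are collected in Appendix \ref{a:proofs}.

\subsection{A condition on the likelihood alone}\label{s:cross}
Condition \ref{c:R} involves the prior and a choice of local likelihoods. The next condition involves neither.

\begin{condi}\label{c:cross}
There is $\Lambda\ge1$ such that, for every node $v$, all exteriors $\eta,\eta'$ at $v$ of trees in $\cT$, and all $\sigma,\sigma'\in\cT^v$,
\begin{align}
\frac{p(x|\eta\circ\sigma)\,p(x|\eta'\circ\sigma')}{p(x|\eta\circ\sigma')\,p(x|\eta'\circ\sigma)}\le\Lambda. \label{cross}
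\end{align}
\end{condi}

For a fixed $v$, the logarithm of the largest such cross-ratio is the projective diameter of Birkhoff \cite{Birk}.

\begin{prop}\label{p:cross}
(a) Fix any exterior $\eta_v$ at each node $v$, and let $\ell_v(\sigma)=p(x|\eta_v\circ\sigma)$. Then Condition \ref{c:cross} implies Condition \ref{c:R} with $R=\Lambda$, for every prior \eqref{prior}.

(b) The following are equivalent: (i) the likelihood has the product form; (ii) Condition \ref{c:cross} holds with $\Lambda=1$; (iii) Condition \ref{c:R} holds with $R=1$ for some local likelihoods; (iv) the posterior has the form \eqref{prior}.
\end{prop}

\begin{exam}
Consider full subtrees of a perfect tree whose $n$ leaves are time points, so that each node is an interval. Let $X\sim\mathcal N(\mu_\tau,\Sigma)$, where $\mu_\tau$ equals a given constant $\mu_v\in[0,\Delta]$ on each leaf interval $v$ of $\tau$. The logarithm of the left-hand side of \eqref{cross} is at most $\Delta^2\sum_{i\in v,\,j\notin v}|(\Sigma^{-1})_{ij}|$. If $|(\Sigma^{-1})_{ij}|\le c/|i-j|^2$ for $i\ne j$, we may take $\Lambda=(en)^{2c\Delta^2}$. Thus $\Lambda$ is polynomial in $n$ even though every two segments may interact.
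\end{exam}

\subsection{Exact sampling}
The output $Y$ of a run is slightly biased when $R>1$. The bias can be removed without knowing $p(x)$.

\begin{theo}\label{t:exact}
Assume Condition \ref{c:R}. Let $B$ satisfy $G_v(\sigma)\le e^BG_v(\sigma')$ for all $v$ and all $\sigma,\sigma'\in\cT^v$ with the same pattern at $v$. Put $L=\max\{1,NB\}$ and $M=\lceil800NLR\rceil$. Given $R$ and $B$, Algorithm \ref{alg} in Appendix \ref{a:code} returns a tree whose distribution is exactly $\pi$. Its expected number of evaluations is $O(LN(M+1)^k)$, which is $O((NL)^{k+1}R^k)$ for fixed $k$.
\end{theo}

\begin{coro}\label{co:cross}
Fix $k$ and assume Condition \ref{c:cross} with a known $\Lambda$. Using only values of $p(x|\cdot)$, one can draw an exact posterior sample with $\Lambda^k\,\mathrm{poly}(N,\log\Lambda)$ evaluations in expectation. For $0<\varepsilon<1$, one can also estimate $p(x)$ to relative error $\varepsilon$, with probability at least $3/4$, using $O(N^{k+1}\Lambda^k\varepsilon^{-2k})$ evaluations.
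\end{coro}

\begin{rema}
Algorithm \ref{alg} uses conditional runs \cite{PMCMC,dSMC}, Poisson thinning \cite{BPR}, and a Bernoulli factory \cite{Huber}. Conditional SMC and Bernoulli factories were combined for exact sampling in \cite{LDL}, given a lower bound on a regeneration probability. Here the unknown scale $p(x)$ is handled by a pair of coins whose probabilities have a ratio proportional to $W$.
\end{rema}

\subsection{Dependence bounded with high posterior probability}
In statistical models, the dependence ratio may be huge on trees that fit the data badly. Such trees can be ignored, and so can the ratios $\rho_{u,v}$ with $u\ne\rt$.

\begin{condi}\label{c:typical}
There are $R\ge1$ and $\delta\ge0$ such that
\[
\pi\bigl(\{\tau:\rho_{\rt,v}(\tau)>R\text{ for some }v\in\cV_\tau\setminus\{\rt\}\}\bigr)\le\delta .
\]
\end{condi}

\begin{theo}\label{t:typical}
Under Condition \ref{c:typical}, let $0<\varepsilon<1$ and $M\ge8N^3R/\varepsilon^3$. Then the run of Definition \ref{d:run} satisfies
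\begin{align}
d_\mathrm{TV}(Y,\pi)\le\frac12\,\E\Bigl|\frac{W}{p(x)}-1\Bigr|\le2\delta+\varepsilon. \label{typ}
\end{align}
\end{theo}

The algorithm does not need to recognize the exceptional trees.

\subsection{Information between a subtree and its exterior}\label{s:info}
Now let $(T,X)$ be drawn from the model. Suppose that $X=(X_v)_{v\in\cV_\mathrm{p}}$ has a possibly empty block of data at each node, and that $p(x|\tau)$ is a positive density with respect to a product measure. Let $X^v$ consist of the blocks at $v$ and its descendants in the base tree, and let $X^{-v}$ consist of the other blocks. We use the local likelihoods
\begin{align}
\ell_v(\sigma)=p(x^v\mid v\in\cV_T,\ T^v=\sigma). \label{natural}
\end{align}
Let $P_v$ be the joint distribution of the two pairs $(T^v,X^v)$ and $(T^{-v},X^{-v})$ given $v\in\cV_T$. Let $Q_v$ be the product of its two marginals.

\begin{condi}\label{c:info}
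There is $D\ge1$ such that $\int(dP_v/dQ_v)^2\,dQ_v\le D$ for all $v\ne\rt$. In other words, the R\'enyi divergence of order two of $P_v$ from $Q_v$ is at most $\log D$.
\end{condi}

\begin{theo}\label{t:info}
Under Condition \ref{c:info}, let $0<\varepsilon<1$ and $M\ge32N^5D/\varepsilon^5$. Then the first two quantities in \eqref{typ}, averaged over $X$, are at most $2\varepsilon$.
\end{theo}

\begin{coro}\label{co:gauss}
Consider full subtrees of a perfect $k$-ary tree whose leaves are the time points $1,\dots,n$ in order. Let $X=\zeta+\xi$. Given $T$, the restrictions of the signal $\zeta$ to the leaf intervals $v$ of $T$ are independent with arbitrary given distributions $\mathcal N(\mu_v,\Gamma_v)$. The noise $\xi\sim\mathcal N(0,\Sigma)$ is independent of $(T,\zeta)$, and $\Sigma$ is positive definite. Then each value of \eqref{natural} is computable in $O(n^3)$ operations, and Condition \ref{c:info} holds with
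\begin{align}
D=\max_{v\ne\rt}\frac{\det\Sigma^v\,\det\Sigma^{-v}}{\det\Sigma}, \label{det}
\end{align}
where $\Sigma^v$ and $\Sigma^{-v}$ are the covariance matrices of $\xi$ inside and outside $v$. If $\xi$ is stationary with partial autocorrelations $\varphi_j$, then
\begin{align}
D\le\prod_{j=1}^{n-1}(1-\varphi_j^2)^{-2j}. \label{pacf}
\end{align}
\end{coro}

\begin{exam}
Fractionally integrated noise with a fixed memory parameter $|d|<1/2$ has $\varphi_j=d/(j-d)$ \cite{Hosking}. Then \eqref{pacf} gives $D=O(n^{2d^2})$. For fixed $k$, the posterior over segmentations can therefore be sampled to average error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. The bound does not depend on $\alpha_v$, $\mu_v$, or $\Gamma_v$.
\end{exam}

\subsection{Optimality}
We consider algorithms that know the base tree, the prior, and the constant in the condition, and that learn about the likelihoods only by evaluating them. \emph{Estimation} means returning a number in $[p(x)/2,\,2p(x)]$ with probability at least $2/3$. \emph{Sampling} means returning a tree within total variation distance $1/4$ of $\pi$. All three statements below concern full subtrees of perfect trees, with priors from the family of \cite{full}.

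\begin{theo}\label{t:lower}
(a) Let $k\ge2$. For infinitely many integers $R$, there are a $k$-ary base tree with $N\le k^3\log_2R$ and a prior such that estimation and sampling under Condition \ref{c:R} each require at least $R^k/3-1$ expected evaluations of local likelihoods in the worst case.

(b) For infinitely many integers $\Lambda$, there are a binary base tree with $N\le32(\log_2\Lambda)^2$ and a prior such that estimation and sampling under Condition \ref{c:cross} each require at least $\Lambda^2/(3N)-1$ expected evaluations of $p(x|\cdot)$ in the worst case.

(c) Let $\Lambda>1$ and let the prior be uniform. Under Condition \ref{c:cross}, no deterministic algorithm with at most $|\cT|/2$ evaluations distinguishes $p(x)=1$ from $p(x)\ge(1+\sqrt\Lambda)/2$.
\end{theo}

Thus, for any $c>0$, a cost of $R^{k-c}\,\mathrm{poly}(N,\log R)$ is impossible, and so is a cost of $\Lambda^{2-c}\,\mathrm{poly}(N,\log\Lambda)$ on binary trees.

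\section{Discussion}\label{s:disc}
By Proposition \ref{p:cross}(b), the hypothesis of Theorem 7 of \cite{full} cannot be weakened for positive likelihoods if the posterior must stay in the family \eqref{prior}. Two main uses of that theorem nevertheless survive without conjugacy. The first is model averaging: the posterior mean of any function with values in $[0,1]$ is estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ independent samples. The second is the comparison of models or hyperparameters through $p(x)$.

The prior can be generalized as well. A prior proportional to $p(\tau)w(\tau)$, where $w$ satisfies \eqref{cross} with a constant $\Lambda_0$, is handled by moving $w$ into the likelihood. Cross-ratios multiply, so Corollary \ref{co:cross} applies with $\Lambda_0\Lambda$ in place of $\Lambda$.

\section{Future work}
We have not optimized the powers of $N$ and $1/\varepsilon$, and those in Theorems \ref{t:typical} and \ref{t:info} are too large to guide the choice of $M$ in practice. The optimal exponent of $\Lambda$ remains open for $k\ge3$. Our results also do not provide the posterior mode, which \cite{full} computes in the product case.

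\section{Conclusion}\label{s:conc}
We extended recursive posterior inference on rooted trees from product-form likelihoods to likelihoods with bounded dependence across each edge of the base tree. Exact sampling and estimation of the marginal likelihood remain possible, with the optimal exponent of the dependence bound. Approximate inference remains possible when the bound holds only for typical trees and data.

\appendices
\section{Proofs}\label{a:proofs}

\subsection{Proof of Proposition \ref{p:cross}}
(a) Fix $\sigma\in\cT^u$ and $v\in\cV_\sigma\setminus\{u\}$, and put $\eta=(\eta_u\circ\sigma)^{-v}$. By \eqref{prior}, the function $\sigma'\mapsto\pi_u(\sigma'\mid\sigma^{-v})/\pi_v(\sigma')$ on $\cT^v$ is proportional to $p(x|\eta\circ\sigma')/p(x|\eta_v\circ\sigma')$. Its maximum is therefore at most $\Lambda$ times its minimum. Its mean under $\pi_v$ is one, so its minimum is at most one.

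(b) Under (i), $p(x|\eta\circ\sigma)$ is a function of $\eta$ times a function of $\sigma$, which gives (ii). Part (a) shows that (ii) implies (iii).

Under (iii), we have $\pi(\cdot\mid\tau^{-v})=\pi_v$, because both are probability distributions and one is bounded by the other. Reveal the patterns of a posterior tree in a fixed order, parents before children. When a node $v$ of the tree is reached, all earlier patterns are determined by $\tau^{-v}$. The pattern at $v$ therefore has the conditional distribution $\theta_v'(z)=\pi_v(\{\sigma:z_v^\sigma=z\})$. This gives (iv).

Under (iv), $p(x|\tau)=p(x)\prod_{v\in\cV_\tau}\theta_v'(z_v^\tau)/\theta_v(z_v^\tau)$. Absorbing $p(x)$ into the factor at the root gives (i). \done

\subsection{Proof of Theorem \ref{t:exact}}
We use the following theorem of Huber \cite{Huber}. Given $C>1$, $\epsilon\in(0,1)$, and independent tosses of a coin with unknown probability $p\le(1-\epsilon)/C$, one can produce one toss of a coin with probability $Cp$, using at most $9.5C/\epsilon$ tosses in expectation.

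\emph{Conditional runs.} A run \emph{conditioned on} $\tau\in\cT$ is an ordinary run with one change. At each $v\in\cV_\tau\setminus\{\rt\}$, a uniformly chosen entry of the list is set to $\tau^v$ instead of being drawn. Write $\E^\tau$ for its expectation.

By \eqref{draw}, the change at $v$ multiplies the conditional probability of a list by $m_v(\tau^v)/a_v(\tau^v)$. Consider an outcome of an ordinary run. If every one of these lists contains its $\tau^v$, the product of the factors telescopes to $a(\tau)$ by \eqref{ma}. Otherwise, the outcome is impossible in the conditioned run, and $a(\tau)=0$. Hence, for every function $h$,
\begin{align}
\E^\tau[h(W)]=\E[a(\tau)h(W)],\qquad \E[I\{Y=\tau\}Wh(W)]=f(\tau)\,\E^\tau[h(W)], \label{cond}
\end{align}
where the second identity uses \eqref{draw}.

\emph{Size of $W$.} Expanding \eqref{rec} gives $W=\sum_\tau p(\tau)\prod_{v\in\cV_\tau}\hat g_v(z_v^\tau)$. Each $\log\hat g_v(z)$ lies in a fixed interval of length $B$, whatever the lists are. Thus $\log W$ lies in one fixed interval of length $L$ for all ordinary and conditioned runs. So does $\log p(x)=\log\E[W]$.

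Put $U=W/p(x)$ and $\gamma=r^N-1\le1/(400L)$. Theorem \ref{t:main} gives $\mathrm{Var}(U)\le\gamma$, and \eqref{claim} gives $\E^\tau[U]\le1+\gamma$. Since $-\log u\le2(1-u)$ on $[1/2,1]$,
\begin{align}
\E[(-\log U)_+]\le2\,\E[(1-U)_+]+L\Pr\{U<1/2\}\le\sqrt\gamma+4\gamma L\le0.06. \label{logU}
\end{align}

\emph{Two coins.} Let $w$ be a possible value of $W$. In \textsc{Coin}$(w,\pm)$, the number of violated inequalities is Poisson with mean $\E[(\pm(\log W-\log w))_+]$. The probability of heads is therefore
\[
\psi_\pm(w)=\exp\bigl(-\E[(\pm(\log W-\log w))_+]\bigr).
\]
Since $y_+-(-y)_+=y$, we obtain
\begin{align}
\psi_+(w)=\frac{w}{w^*}\,\psi_-(w),\qquad w^*=\exp\E[\log W]\le p(x). \label{ratio}
\end{align}
By \eqref{logU}, $\psi_-(w)\ge e^{-0.06}\min\{1,p(x)/w\}$. Also $\min\{1,1/u\}\ge1-u/4$ for $u>0$. Hence the probability of heads in \textsc{Check}$(\tau)$ satisfies
\[
b(\tau)\coloneqq\E^\tau[\psi_-(W)]\ge e^{-0.06}\Bigl(1-\frac{1+\gamma}{4}\Bigr)>0.7 .
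\]

\emph{Correctness.} Huber's theorem with $C=2$ and $\epsilon=0.4$ gives a coin with probability $2(1-b(\tau))$ from $O(1)$ expected calls of \textsc{Check}$(\tau)$. Given $Y=\tau$, the second test in a round of Algorithm \ref{alg} is passed with probability
\[
\sum_{n\ge0}2^{-n-1}\bigl(2(1-b(\tau))\bigr)^n=\frac1{2b(\tau)} .
\]
By \eqref{cond} and \eqref{ratio}, a round returns $\tau$ with probability
\[
\frac{\E[I\{Y=\tau\}\psi_+(W)]}{2b(\tau)}=\frac{f(\tau)b(\tau)}{2w^*b(\tau)}=\frac{p(x)}{2w^*}\,\pi(\tau).
\]
Thus the returned tree has distribution $\pi$, and a round succeeds with probability at least $1/2$.

\emph{Cost.} A call of \textsc{Coin} or \textsc{Check} uses at most $L+1$ runs in expectation, and the number $n$ in the algorithm has mean one. Wald's identity, applied to the calls and then to the rounds, gives $O(L)$ expected runs in total. \done

\subsection{Proof of Corollary \ref{co:cross}}
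Use the local likelihoods of Proposition \ref{p:cross}(a), so that $R=\Lambda$. Changing one subtree $\sigma^c$ of $\sigma\in\cT^v$ multiplies $G_v(\sigma)$ by a cross-ratio \eqref{cross} at $c$. Hence Theorem \ref{t:exact} applies with $B=k\log\Lambda$. For estimation, take $M=\lceil8N\Lambda/\varepsilon^2\rceil$. Theorem \ref{t:main} gives $\mathrm{Var}(W/p(x))\le\varepsilon^2/4$, and Chebyshev's inequality finishes the proof. \done

\subsection{Proof of Theorem \ref{t:typical}}
Let $U=W/p(x)$. By Lemma \ref{l:step}, $\E[U]=1$ and $\pi(A)=\E[I\{Y\in A\}U]$ for $A\subset\cT$. Hence
\[
\Pr\{Y\in A\}-\pi(A)\le\E[(1-U)_+]=\tfrac12\E|U-1|,
\]
which is the first inequality. For the second, we may assume $\delta<1/2$.

\emph{Restricting the posterior.} Deleting the exceptional trees can increase the conditional probabilities of the others. We repair this by a weighted version of the standard argument that finds a subgraph of large minimum degree.

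For $v\ne\rt$ and an exterior $\eta$ at $v$, call $F_{v,\eta}=\{\eta\circ\sigma:\sigma\in\cT^v\}$ a \emph{fiber}. Each tree lies in $F_{v,\eta}$ for at most $N$ pairs $(v,\eta)$. Start with the set $\cG$ of trees that are not exceptional in Condition \ref{c:typical}. While some fiber $F$ satisfies $0<\pi(F\cap\cG)<\pi(F)/(2N)$, delete $F\cap\cG$ from $\cG$. Each fiber is used at most once, and every used fiber is contained in the final complement $\cG^{\mathrm c}$. Therefore
\[
\pi(\cG^{\mathrm c})\le\delta+\frac1{2N}\sum_{F\text{ used}}\pi(F)\le\delta+\frac12\pi(\cG^{\mathrm c}),
\]
so $\pi(\cG^{\mathrm c})\le2\delta<1$. Put $\mu=\pi(\cdot\mid\cG)$. If $\tau\in\cG$ and $F$ is its fiber at $v$, then
\[
\mu(\tau^v\mid\tau^{-v})=\frac{\pi(\tau)}{\pi(F\cap\cG)}\le2N\frac{\pi(\tau)}{\pi(F)}\le2NR\,\pi_v(\tau^v).
\]
Thus \eqref{dom} holds with $u=\rt$ and $C=2NR$.

\emph{An auxiliary process.} Put $H=2N/\varepsilon$. For the analysis only, define functions $a_v'$ and $m_v'$ from the leaves upward. Let
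\[
a_v'(\sigma)=\prod_{c\in z_v^\sigma}m_c'(\sigma^c),\qquad \hat q_v'=\sum_\sigma f_v(\sigma)a_v'(\sigma).
\]
If $\hat q_v'\le Hq_v$, draw $M$ independent trees from $f_va_v'/\hat q_v'$ and define $m_v'$ from them and $\hat q'_v$ as in \eqref{ma}. Otherwise, set $m_v'=a_v'$.

By \eqref{draw}, this process can be coupled with the run so that they coincide unless $\hat q_v>Hq_v$ for some $v$. Since $\E[\hat q_v]=q_v$, that event has probability at most $N/H=\varepsilon/2$.

In both cases of the definition, the conditional mean of $m_v'$ is $a_v'$. Distinct children remain independent. Hence all the means equal one, and \eqref{indep} holds for the auxiliary process. Using \eqref{second} in the first case, we also have
\[
\E[m_v'(\sigma)m_v'(\sigma')]\le\E[a_v'(\sigma)a_v'(\sigma')]+\frac HM\,\frac{I\{\sigma=\sigma'\}}{\pi_v(\sigma)} .
\]
For each fixed $\tau$, it follows that $\E[a_\rt'(\tau)a_\rt'(\sigma)]\le K_\rt(\sigma)$, where $s=1$ and $t_v=H/M$ in \eqref{KJ}. With these parameters, $j_v\le(1+CH/M)\kappa_v$, so $\kappa_\rt\le(1+CH/M)^N$.

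Let $U'=\sum_\tau\mu(\tau)a_\rt'(\tau)$. Then $\E[U']=1$, and Lemma \ref{l:key} gives
\[
\E[(U')^2]\le\exp\Bigl(\frac{4N^3R}{\varepsilon M}\Bigr)\le e^{\varepsilon^2/2}\le1+\varepsilon^2 .
\]
Hence $\E[(1-U')_+]\le\varepsilon/2$.

When the two processes coincide, $U=\sum_\tau\pi(\tau)a(\tau)\ge\pi(\cG)U'$, and so $(1-U)_+\le2\delta+(1-U')_+$. In any case $(1-U)_+\le1$. Therefore $\E[(1-U)_+]\le2\delta+\varepsilon/2+\varepsilon/2$. \done

\subsection{Proof of Theorem \ref{t:info}}
With \eqref{natural}, $\pi_v$ is the conditional distribution of $T^v$ given $X^v=x^v$ and $v\in\cV_T$. Regard $\rho=\rho_{\rt,v}$ as a function of the tree and the data. Under $Q_v$, the conditional distribution of $T^v$ given $(X^v,T^{-v},X^{-v})$ is $\pi_v$. Hence $\rho$ has mean one under $Q_v$, and $Q_v(\rho>R)\le1/R$. The Cauchy--Schwarz inequality gives $P_v(\rho>R)\le\sqrt{D/R}$.

Take $R=4N^2D/\varepsilon^2$, and let $\delta(x)$ be the posterior probability of the exceptional set in Condition \ref{c:typical}. A union bound over $v$ gives $\E[\delta(X)]\le N\sqrt{D/R}=\varepsilon/2$. Since $M\ge8N^3R/\varepsilon^3$, Theorem \ref{t:typical} applies to each $x$ with $\delta=\delta(x)$. Averaging \eqref{typ} over $X$ completes the proof. \done

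\subsection{Proof of Corollary \ref{co:gauss}}
Given $v\in\cV_T$ and $T^v=\sigma$, the vector $X^v$ is Gaussian. Its mean is formed from the $\mu_w$ at the leaves $w$ of $\sigma$, and its covariance is $\Sigma^v$ plus the block diagonal matrix of the $\Gamma_w$. This gives the cost of \eqref{natural}.

Given $v\in\cV_T$, the three objects $(T^v,\zeta^v)$, $(T^{-v},\zeta^{-v})$, and $\xi$ are independent. Thus one Markov kernel maps the joint distribution of $(\xi^v,\xi^{-v})$ to $P_v$ and the product of its marginals to $Q_v$. By the data processing inequality, it suffices to evaluate the integral in Condition \ref{c:info} for $(\xi^v,\xi^{-v})$.

Invertible linear maps on the two sides reduce this pair to independent standard bivariate normal pairs with the canonical correlations $c_i$, together with independent unpaired coordinates. A pair with correlation $c_i$ contributes the factor $(1-c_i^2)^{-1}$. Since $\prod_i(1-c_i^2)=\det\Sigma/(\det\Sigma^v\det\Sigma^{-v})$, we obtain \eqref{det}.

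In the stationary case, the Durbin--Levinson recursion shows that the covariance matrix of $m\le n$ consecutive values has determinant
\[
\Delta_m=\mathrm{Var}(\xi_1)^m\prod_{j=1}^{n-1}(1-\varphi_j^2)^{(m-j)_+}.
\]
Let $n_1$, $n_2$, and $n_3$ be the numbers of time points before, inside, and after $v$. Fischer's inequality gives $\det\Sigma^{-v}\le\Delta_{n_1}\Delta_{n_3}$. In $\Delta_{n_1}\Delta_{n_2}\Delta_{n_3}/\Delta_n$, the variance cancels, and the exponent of $1-\varphi_j^2$ is at least $(n-3j)-(n-j)=-2j$. This proves \eqref{pacf}. \done

\subsection{Proof of Theorem \ref{t:lower}}
Let $t_h$ be the number of full subtrees of the perfect $k$-ary tree of depth $h$. Then $t_0=1$ and $t_{h+1}=t_h^k+1$, so $t_h\ge2^{k^{h-1}}$ for $h\ge1$. For $k=2$, we also have $t_h\le2^{2^h}$, because a full subtree is determined by its inner nodes. Choosing $\alpha_w=1-1/|\cT^w|$ at $v$ and all its descendants makes $p_v$ uniform.

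\emph{A common argument.} In the \emph{null instance}, all likelihoods are identically one. Suppose that a random instance differs from it only in the values $p(x|\tau)$ on a random set of \emph{marked} trees. Suppose also that each fixed tree is marked with probability at most $\omega$, and that always $p(x)\ge5$.

Run an algorithm on both instances with the same random numbers, and let $Q$ be its expected number of evaluations on the null instance. That execution is independent of the marks. It therefore evaluates or returns a marked tree with probability at most $(Q+1)\omega$. Otherwise, the two executions are identical.

A correct estimator returns different values on the two instances with probability at least $1/3$, because the permitted intervals are disjoint. In the random instance, the unmarked trees have posterior probability at most $1/5$. A correct sampler therefore returns a marked tree with probability at least $4/5-1/4>1/3$. In both cases,
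\begin{align}
Q\ge\frac1{3\omega}-1. \label{lb}
\end{align}

(a) Take depth $h+1$ with $h\ge1$, and let $R=t_h$. Then $N\le k^{h+2}\le k^3\log_2R$. Let $\alpha_\rt=1$, and let the prior at each child of the root be uniform. The prior is then uniform on $R^k$ trees. Mark one of them uniformly at random and give it likelihood $5R^k$. For $v\ne\rt$, the distribution $\pi_v$ is uniform on at most $R$ trees, so Condition \ref{c:R} holds. Apply \eqref{lb} with $\omega=R^{-k}$.

(b) Take $k=2$ and depth $2h+2$ with $h\ge2$, and let $\Lambda=t_h\ge5$. Then $N=2^{2h+3}-1\le32(\log_2\Lambda)^2$. Let $\alpha_v=1$ at depths less than $h+2$. At each of the $m=2^{h+2}$ nodes $w$ of depth $h+2$, let $p_w$ be uniform on the $\Lambda$ elements of $\cT^w$, and choose an independent uniform element $s_w\in\cT^w$. Call $w$ a \emph{hit} of $\tau$ if $\tau^w=s_w$. With $H(\tau)$ the number of hits, put
\[
p(x|\tau)=\Lambda^{(H(\tau)-1)_+}.
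\]
The marked trees are those with $H\ge2$, so we may take $\omega=\binom m2\Lambda^{-2}\le N\Lambda^{-2}$. Moreover,
\[
p(x)\ge\Lambda^{-1}(2-1/\Lambda)^m\ge\Lambda^{-1}(3/2)^{4\cdot2^h}\ge\Lambda^{-1}4^{2^h}\ge\Lambda\ge5 .
\]

It remains to verify Condition \ref{c:cross} at each node $v$. If $v$ has depth at most $h+2$, then $H(\eta\circ\sigma)=A(\eta)+A'(\sigma)$, where the two terms count the hits outside and inside the subtree at $v$. Hence
\[
(H-1)_+=(A-1)_++(A'-1)_++I\{A\ge1\}\,I\{A'\ge1\}.
\]
If $v$ is deeper, let $w$ be its ancestor of depth $h+2$, and let $A(\eta)$ count the hits other than $w$. The node $w$ is a hit exactly when both $\eta$ and $\sigma$ agree with $s_w$. Its indicator is thus a product $e(\eta)e'(\sigma)$ of two indicators, and
\[
(H-1)_+=(A-1)_++I\{A\ge1\}\,e(\eta)\,e'(\sigma).
\]
In both cases, the exponent is the sum of a function of $\eta$, a function of $\sigma$, and a product of an indicator of $\eta$ with an indicator of $\sigma$. The first two cancel in \eqref{cross}, and the third contributes at most $\Lambda$. Now \eqref{lb} gives the claim.

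(c) Run the algorithm on the null instance, for which $p(x)=1$. Raise the likelihood to $\sqrt\Lambda$ on every tree that was not evaluated. The execution does not change. All values lie in $[1,\sqrt\Lambda]$, so Condition \ref{c:cross} holds, and now $p(x)\ge(1+\sqrt\Lambda)/2$. \done

\section{Pseudocode for exact sampling from $p(\tau|x)$}\label{a:code}
Every run and every coin uses fresh random numbers. Conditioned runs are defined in the proof of Theorem \ref{t:exact}.

\begin{algorithm}[H]
\caption{Exact sampling from the posterior}\label{alg}
\begin{algorithmic}[1]
\Require the prior, the local likelihoods, and $L$ and $M$ as in Theorem \ref{t:exact}
\Function{Coin}{$w,\pm$}
\State draw $J\sim\mathrm{Poisson}(L)$ and independent uniform $u_1,\dots,u_J\in[0,L]$
\State obtain $W_1,\dots,W_J$ from independent ordinary runs
\State \Return heads if $u_i\ge\pm(\log W_i-\log w)$ for all $i$, and tails otherwise
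\EndFunction
\Function{Check}{$\tau$} \Comment{heads with probability $b(\tau)$}
\State obtain $W'$ from a run conditioned on $\tau$
\State \Return \Call{Coin}{$W',-$}
\EndFunction
\Loop \Comment{one round}
\State obtain $(W,Y)$ from an ordinary run
\If{\Call{Coin}{$W,+$} is heads}
\State draw $n\in\{0,1,\dots\}$ with probability $2^{-n-1}$
\State toss $n$ coins of probability $2(1-b(Y))$, using \textsc{Check}$(Y)$ and the factory of \cite{Huber}
\If{all $n$ coins are heads}
\State \Return $Y$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\end{document}
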